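# Penalization and regularization for variational inequalities with bounded demiclosed operators: when is pseudo-monotonicity necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider variational inequalities for a bounded demiclosed map with nonempty closed convex values, in a reflexive Banach space that is locally uniformly convex together with its dual. For each prescribed choice of penalty parameters $\beta_n$, regularization parameters $\epsilon_n$ and error levels, we determine the maps for which, for all convex data, every weak cluster point of the approximate solutions is a solution. Only two classes occur. If $\beta_n=O(\epsilon_n)$ and the errors are $o(\epsilon_n)$, the class is defined by a one-sided weakening of pseudo-monotonicity. In every other case it consists exactly of the pseudo-monotone maps. Convergence in norm is characterized in the same way through condition $(S)_+$.

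**Keywords** Variational inequalities · Penalization · Regularization · Pseudo-monotone · Mosco convergence

## 1 Introduction

Throughout, $Z$ is a real reflexive Banach space such that $Z$ and $Z^*$ are locally uniformly convex. We write $\langle\cdot,\cdot\rangle$ for the pairing and $J:Z\to Z^*$ for the duality map, which is the identity in a Hilbert space. Let $F:Z\rightrightarrows Z^*$, let $\varphi:Z\to\mathbb R$ be convex and continuous, and let $\Omega\subset Z$ be nonempty, closed and convex.

Our subject is the variational inequality: Find $x\in\Omega$ and $w\in F(x)$ such that

$$\langle w,z-x\rangle\ge\varphi(x)-\varphi(z),\quad\forall z\in\Omega. \tag{1}$$

Its solution set is denoted by $S(F,\varphi,\Omega)$.

Working in a Hilbert space, Djafari Rouhani, Khan and Raciti [8] approximate (1) by an unconstrained problem: Find $x\in Z$ and $w\in F(x)$ such that

$$\langle w+\epsilon Jx+\beta^{-1}\Lambda(x),z-x\rangle\ge\varphi(x)-\varphi(z),\quad\forall z\in Z. \tag{2}$$

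Here $\Lambda=J(I-P_\Omega)$ and $P_\Omega$ is the metric projection. They also allow errors in $F$ and $\varphi$ and a Mosco approximation of $\Omega$. For bounded pseudo-monotone $F$, under a growth condition, they show that a subsequence of the approximate solutions converges weakly to a solution of (1). The parameters and the errors in their theorem may vanish at unrelated speeds.

We ask the reverse question. Fix these speeds. For which $F$ is it true, for all $\varphi$ and $\Omega$, that every weak cluster point of the approximate solutions solves (1)? One might expect a whole scale of classes, depending on the speeds. For bounded demiclosed maps with nonempty closed convex values there are only two. Theorem 3.1 gives the following necessary and sufficient conditions on $F$.

| Choice of parameters | Weak limits are solutions | Weak limits are solutions and norm limits |
|---|---|---|
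| $\beta=O(\epsilon)$ and errors $o(\epsilon)$ | $(P^-)$ | $(S^-)$ |
| Any other choice | pseudo-monotonicity | $(S)_+$ |

Pseudo-monotonicity and $(S)_+$ concern sequences $(x_k,w_k)\rightharpoonup(x,w)$ in the graph of $F$ with $\limsup\langle w_k-w,x_k-x\rangle\le0$. Conditions $(P^-)$ and $(S^-)$ require the same conclusions only when every term $\langle w_k-w,x_k-x\rangle$ is negative.

Thus the penalization forces pseudo-monotonicity, even with exact data, whereas the regularization does not. The reason is that the regularization supplies monotonicity of order $\epsilon$, while penalizing a single linear constraint can remove an amount arbitrarily close to order $\beta$. The class $(P^-)$ contains Kirchhoff operators with a vanishing coefficient which are not pseudo-monotone. For bounded demiclosed maps as above, it still guarantees that (1) is solvable on bounded sets.

Pseudo-monotone maps were introduced by Brezis [5], and in the multivalued case by Browder and Hess [6]. Their regularization was studied by Liskovets [13] and Gwinner [11], and more recently by Bianchi, Kassay and Pini [3], who also treat a regularized penalty method [4]. In these works pseudo-monotonicity is a hypothesis. For monotone maps, regularization with approximate constraint sets is developed in [1, 14]. Peypouquet, Qu and Staudigl [15] prove norm convergence of a monotone penalized-regularized path with general penalties, under conditions that include $\beta=o(\epsilon)$ in our notation.

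The closest converse result that we know is due to Ernst and Théra [9]: a bounded linear operator on a Hilbert space is pseudo-monotone if and only if its variational inequalities are solvable on all bounded closed convex sets. For nonlinear maps solvability does not suffice, as Corollary 3.1 and Example 3.1 show. The criterion in [10] is of another kind, since it describes the sequences converging to the solution for a strongly monotone Lipschitz operator. We are not aware of an earlier description of the operators for which (2) converges.

Section 2 contains the definitions and two lemmas. Section 3 contains the main theorem, its proof, an existence result and examples.

## 2 Preliminaries

The normal cone to $\Omega$ at $p$ is denoted by $N_\Omega(p)$, and is empty if $p\notin\Omega$. We use some standard facts (see [18]). The map $J$ is a continuous, monotone, homogeneous bijection with $\langle Jz,z\rangle=\|z\|^2=\|Jz\|^2$, and

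$$x_k\rightharpoonup x,\quad \inf_k\|x_k-x\|>0\quad\Longrightarrow\quad\liminf_{k\to\infty}\langle Jx_k,x_k-x\rangle>0. \tag{3}$$

Further, $p=P_\Omega z$ if and only if $J(z-p)\in N_\Omega(p)$, and $\Lambda$ is the derivative of $\frac12\operatorname{dist}(\cdot,\Omega)^2$. By the sum rule, $x$ solves (1) if and only if $0\in F(x)+\partial\varphi(x)+N_\Omega(x)$.

Our standing assumption on $F$ is the following.

$(B)$. The values of $F$ are nonempty, closed and convex, and $F$ maps bounded sets into bounded sets. Moreover $F$ is demiclosed: if $x_k\to x$, $w_k\in F(x_k)$ and $w_k\rightharpoonup w$, then $w\in F(x)$.

A *graph sequence* is a sequence $(x_k,w_k)$ with $w_k\in F(x_k)$, $x_k\rightharpoonup x$ and $w_k\rightharpoonup w$. For such a sequence we always write

$$d_k=x_k-x,\qquad\eta_k=\langle w_k-w,d_k\rangle.$$

Note that $(\eta_k)$ is bounded and $\eta_k-\langle w_k,d_k\rangle\to0$.

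**Definition 2.1** A map $F$ satisfying $(B)$ has one of the following properties if the corresponding implication holds for every graph sequence.

- $(P)$. If $\limsup\eta_k\le0$, then $w\in F(x)$ and $\eta_k\to0$.
- $(S)$. If $\limsup\eta_k\le0$, then $x_k\to x$.
- $(P^-)$. If $\eta_k<0$ for all $k$, then $w\in F(x)$ and $\eta_k\to0$.
- $(S^-)$. If $\eta_k<0$ for all $k$, then $x_k\to x$.

A bounded map with nonempty closed convex values is pseudo-monotone if and only if it satisfies $(P)$, in which case it is demiclosed [6]. Condition $(S)$ is the usual $(S)_+$. Clearly $(P)$ implies $(P^-)$ and $(S)$ implies $(S^-)$. By $(B)$, also $(S)$ implies $(P)$ and $(S^-)$ implies $(P^-)$.

We need a special case of Kenmochi's existence theorem, which is also quoted in [8].

**Theorem 2.1** [12] *Let $A:Z\rightrightarrows Z^*$ be bounded and pseudo-monotone, let $K\subset Z$ be closed and convex, and let $\psi:Z\to\mathbb R$ be convex and continuous. Suppose that for some $z_0\in K$,*

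$$\inf_{y\in A(z)}\frac{\langle y,z-z_0\rangle+\psi(z)}{\|z\|}\to\infty\quad\text{as }\|z\|\to\infty,\ z\in K.$$

*Then $S(A,\psi,K)\neq\emptyset$.*

The first lemma adapts Rockafellar's construction of a convex function from prescribed subgradients [16].

**Lemma 2.1** *Let $x_k\rightharpoonup x$ in $Z$ and $\xi_k\rightharpoonup\xi$ in $Z^*$, and suppose that $\gamma_k:=\langle\xi_k-\xi,x_k-x\rangle>0$ for all $k$. Then there is a convex Lipschitz function $\varphi$ such that $\xi_k\in\partial\varphi(x_k)$ along a subsequence and $\partial\varphi(x)=\{\xi\}$. If $\inf\gamma_k>0$, one may instead obtain $\partial\varphi(x)=\{\zeta\}$ for any prescribed $\zeta\in Z^*$.*

*Proof* After a translation and the subtraction of a linear functional, we may assume that $x=0$ and $\xi=0$. For the first assertion put $\zeta=0$. Both sequences are weakly null, so we can select a subsequence inductively such that

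$$\langle\zeta,x_k\rangle\le\gamma_k/2,\qquad|\langle\xi_j,x_k\rangle|\le\gamma_{\min\{j,k\}}/2\quad(j\ne k).$$

Define the convex Lipschitz function

$$\varphi(z)=\max\Big\{\langle\zeta,z\rangle,\ \sup_j\big[\langle\xi_j,z\rangle-\gamma_j/2\big]\Big\}.$$

At $z=x_k$ the term with $j=k$ equals $\gamma_k/2$, and no other term is larger. Hence $\xi_k\in\partial\varphi(x_k)$. Also $\varphi(0)=0$, and for $t>0$,

$$\varphi(tz)/t=\max\Big\{\langle\zeta,z\rangle,\ \sup_j\big[\langle\xi_j,z\rangle-\gamma_j/(2t)\big]\Big\}.$$

As $t\downarrow0$, each term in the supremum tends to $-\infty$. Since $\langle\xi_j,z\rangle\to0$, the limit of the supremum is at most $0$, and it is $-\infty$ if $\inf\gamma_j>0$. In both cases $\varphi'(0;z)=\langle\zeta,z\rangle$ for all $z$, so $\partial\varphi(0)=\{\zeta\}$. □

**Lemma 2.2** *Let $d_k\rightharpoonup0$ with $\inf\|d_k\|>0$, and let $h\in Z$. Then $(d_k)$ has a subsequence with the following property. For every further subsequence $(d_{k_j})$ and every absolutely summable real sequence $(s_j)$, there is $u\in Z^*$ with $\langle u,h\rangle=0$ and $\langle u,d_{k_j}\rangle=s_j$ for all $j$.*

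*Proof* The images of $d_k$ in $Z/\mathbb Rh$ are weakly null, and their norms have a positive lower limit. Indeed, if $d_k-t_kh\to0$ along a subsequence, then $t_kh\rightharpoonup0$. This gives $t_kh\to0$ and $d_k\to0$, which is excluded.

By the Bessaga–Pełczyński selection principle [2], a weakly null sequence bounded away from zero has a basic subsequence. Its coefficient functionals are uniformly bounded. The Hahn–Banach theorem therefore gives bounded functionals $d_k^*\in Z^*$ that vanish at $h$ and are biorthogonal to the corresponding subsequence of $(d_k)$. Take $u=\sum_js_jd^*_{k_j}$. □

## 3 Main results

A *parameter choice* consists of nonnegative sequences $\epsilon_n,\beta_n,\alpha_n,\delta_n,\sigma_n$. The first four tend to zero, $(\sigma_n)$ is bounded, and $\epsilon_n+\beta_n>0$. Given $F$ and a parameter choice, the data $(\varphi,\Omega)$ and $(F_n,\varphi_n,\Omega_n)$ are called *admissible* if the following hold for all $z\in Z$, with some function $\kappa:\mathbb R_+\to\mathbb R_+$ that is bounded on bounded sets.

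$(A_1)$. The sets $\Omega$ and $\Omega_n$ are nonempty, closed and convex, and $\Omega_n\to\Omega$ in Mosco's sense. This means that each point of $\Omega$ is a norm limit of points $z_n\in\Omega_n$, and that weak limits of points $z_k\in\Omega_{n_k}$, $n_k\uparrow\infty$, belong to $\Omega$. Moreover,

$$|\operatorname{dist}(z,\Omega_n)-\operatorname{dist}(z,\Omega)|\le\sigma_n\kappa(\|z\|).$$

$(A_2)$. The values of $F_n$ are nonempty, closed and convex, and the Hausdorff distance between $F_n(z)$ and $F(z)$ is at most $\alpha_n\kappa(\|z\|)$.

$(A_3)$. The functionals $\varphi$ and $\varphi_n$ are finite, convex and continuous, and $|\varphi_n(z)-\varphi(z)|\le\delta_n\kappa(\|z\|)$.

For $\sigma_n\equiv1$, the inequality in $(A_1)$ follows from Mosco convergence with a suitable $\kappa$. This is the situation of [8]. The data are *exact* if $(F_n,\varphi_n,\Omega_n)=(F,\varphi,\Omega)$ for all $n$.

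Let $S_n$ be the solution set of (2) with data $(F_n,\varphi_n,\Omega_n)$ and parameters $\epsilon_n,\beta_n$. If $\beta_n=0$, we omit the penalty term and require $x,z\in\Omega_n$. In either case, $x_n\in S_n$ if and only if there are $\bar w_n\in F_n(x_n)$, $\xi_n\in\partial\varphi_n(x_n)$ and $v_n\in Z^*$ such that

$$\bar w_n+\epsilon_nJx_n+\xi_n+v_n=0,\qquad v_n\in N_{\Omega_n}(p_n),\qquad p_n:=x_n-\beta_nJ^{-1}v_n. \tag{4}$$

It follows from (4) that

$$\langle v_n,z-x_n\rangle=\langle v_n,z-p_n\rangle-\beta_n\|v_n\|^2\le0,\quad\forall z\in\Omega_n. \tag{5}$$

We call the method *weakly consistent* if, for all admissible data, every weakly convergent sequence of points in $S_{n_k}$, $n_k\uparrow\infty$, has its limit in $S(F,\varphi,\Omega)$. It is *strongly consistent* if, in addition, every such sequence converges in norm. The existence and boundedness of approximate solutions are treated in Corollary 3.1.

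The dividing condition is

$(R)$. For large $n$ we have $\epsilon_n>0$, and $\beta_n=O(\epsilon_n)$, $\ \alpha_n+\delta_n+\sigma_n=o(\epsilon_n)$.

If $(R)$ fails, then one of the following occurs.

- (I) Along a subsequence, $\beta_n>0$ and $\epsilon_n/\beta_n\to0$.
- (II) For large $n$ we have $\epsilon_n>0$, and $\beta_n=O(\epsilon_n)$. Along a subsequence, one of $\alpha_n/\epsilon_n$, $\delta_n/\epsilon_n$, $\sigma_n/\epsilon_n$ is bounded away from zero.

**Theorem 3.1** *Let $F$ satisfy $(B)$, and fix a parameter choice.*

(a) *Suppose that $(R)$ fails. Then the method is weakly consistent if and only if $F$ is pseudo-monotone. It is strongly consistent if and only if $F$ is of class $(S)_+$.*

(b) *Suppose that $(R)$ holds. Then the method is weakly consistent if and only if $F$ satisfies $(P^-)$. It is strongly consistent if and only if $F$ satisfies $(S^-)$.*

*Under* (I) *or $(R)$, the conditions remain necessary when only exact data are admitted, with $\varphi$ Lipschitz and $\Omega$ a closed half-space or the whole space.*

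In particular, the pure penalty method ($\epsilon_n=0$) falls under (a), and pure regularization with exact data ($\beta_n=0$) falls under (b). For a fixed $F$, the method is weakly consistent for all parameter choices, for exactly those satisfying $(R)$, or for none.

The proof rests on two propositions, in which $F$ satisfies $(B)$ and $C$ denotes constants independent of the indices. The first describes the graph sequences that the method produces. Its assertions (i) and (ii) are the usual passage to the limit, as in [8].

**Proposition 3.1** *Let the data be admissible, and let $x_n\in S_n$ converge weakly to $x$ along a subsequence. Then, along a further subsequence, there is a graph sequence $(x_n,w_n)\rightharpoonup(x,w)$ of $F$ such that:*

(i) *$\eta_n\to\eta\le0$;*

(ii) *if $\eta=0$, then $-w\in\partial\varphi(x)+N_\Omega(x)$;*

(iii) *if $(R)$ holds and $\inf\|d_n\|>0$, then $\eta_n<0$ for large $n$.*

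*Proof* Take $\bar w_n,\xi_n,v_n,p_n$ from (4), and choose $w_n\in F(x_n)$ with $\|w_n-\bar w_n\|\le C\alpha_n$. The sequences $(w_n)$ and $(\bar w_n)$ are bounded.

Fix $y\in\Omega$ and $y_n\in\Omega_n$ with $y_n\to y$. The functional $\varphi$ is bounded above near $y$ and bounded below on bounded sets. Hence there is $r>0$ such that, for large $n$ and $\|z\|\le r$,

$$\langle\xi_n,y_n+z-x_n\rangle\le\varphi_n(y_n+z)-\varphi_n(x_n)\le C.$$

By (4) and (5), $\langle\xi_n,y_n-x_n\rangle\ge-C$. Thus $(\xi_n)$ is bounded, and so is $(v_n)$. Consequently $p_n-x_n\to0$, and $(A_1)$ gives $x\in\Omega$.

Pass to a subsequence such that $w_n\rightharpoonup w$, $\xi_n\rightharpoonup\xi$, $v_n\rightharpoonup v$, $\eta_n\to\eta$, and

$$b_n:=\langle\xi_n-\xi,d_n\rangle\to b,\qquad c_n:=\langle v_n-v,d_n\rangle\to c.$$

Then $w+\xi+v=0$, and (4) yields

$$\eta_n+b_n+c_n=-\epsilon_n\langle Jx_n,d_n\rangle+\langle w_n-\bar w_n,d_n\rangle. \tag{6}$$

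So $\eta=-b-c$. We pass to the limit in the subgradient inequality for $\xi_n$, using $(A_3)$ and the weak lower semicontinuity of $\varphi$. We do the same in (5), using $(A_1)$. This gives

$$\langle\xi,z-x\rangle-b\le\varphi(z)-\varphi(x)\quad(z\in Z),\qquad\langle v,z-x\rangle-c\le0\quad(z\in\Omega).$$

Taking $z=x$ shows that $b,c\ge0$, which proves (i). If $\eta=0$, then $b=c=0$. Hence $\xi\in\partial\varphi(x)$ and $v\in N_\Omega(x)$, which proves (ii).

In (iii) we may assume that $\eta=0$. The two subgradient inequalities then give

$$b_n\ge[\varphi_n(x_n)-\varphi_n(x)]-[\varphi(x_n)-\varphi(x)]\ge-C\delta_n.$$

The two normal cone inclusions give

$$\langle v_n,p_n-x\rangle\ge-\|v_n\|\operatorname{dist}(x,\Omega_n)\ge-C\sigma_n,\qquad\langle v,p_n-x\rangle\le\|v\|\operatorname{dist}(p_n,\Omega)\le C\sigma_n.$$

Since $J^{-1}$ is monotone, we obtain

$$c_n=\langle v_n-v,p_n-x\rangle+\beta_n\langle v_n-v,J^{-1}v_n\rangle\ge-C\sigma_n+\beta_n\langle v_n-v,J^{-1}v\rangle. \tag{7}$$

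The last pairing tends to zero because $v_n\rightharpoonup v$. This is why $\beta_n=O(\epsilon_n)$ suffices. By (6),

$$\eta_n\le-\epsilon_n\langle Jx_n,d_n\rangle+o(1)\beta_n+C(\alpha_n+\delta_n+\sigma_n).$$

By (3) and $(R)$, the right side is negative for large $n$. □

The second proposition shows that, up to subsequences, there are no further restrictions on the graph sequences that can arise.

**Proposition 3.2** *Let $(x_k,w_k)\rightharpoonup(x,w)$ be a graph sequence with $\inf\|d_k\|>0$ and $\eta_k\to\eta\le0$. Assume that $\eta_k<0$ for all $k$, or that $(R)$ fails. Then there are admissible data and indices $k_j\uparrow\infty$, $n_j\uparrow\infty$ such that $x_{k_j}\in S_{n_j}$ for all $j$. If $\eta<0$ or $w\notin F(x)$, the data can be chosen so that $x\notin S(F,\varphi,\Omega)$.*

*The functional $\varphi$ can be taken Lipschitz, and $\Omega$ a closed half-space or $Z$. If $\eta_k<0$ for all $k$, or if* (I) *holds, the data can be taken exact.*

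*Proof* Put $L=\sup_k|\langle Jx_k,d_k\rangle|$. Once indices $n_j$ and $k_j$ have been chosen, we write $\epsilon_j,\beta_j$ for $\epsilon_{n_j},\beta_{n_j}$, and $x_j,w_j,d_j,\eta_j$ for the terms of index $k_j$. We keep this notation after discarding finitely many $j$ or applying Lemma 2.1. All data not explicitly perturbed are exact.

*Case 1: $\eta_k<0$ for all $k$.* After discarding finitely many terms, this includes the case $\eta<0$. Take $\Omega=Z$ and $k_j=j$, and choose $n_j$ with $L\epsilon_j\le|\eta_j|/2$. Put $\xi_j=-w_j-\epsilon_jJx_j$. Then $\xi_j\rightharpoonup-w$ and

$$\langle\xi_j+w,d_j\rangle\ge|\eta_j|/2>0.$$

Lemma 2.1 provides $\varphi$ for which (4) holds with $v_j=0$, and $\partial\varphi(x)=\{-w\}$. If $w\notin F(x)$, then $x$ does not solve (1). If $\eta<0$, we use the second assertion of the lemma with $-\zeta\notin F(x)$, which is possible because $F(x)$ is bounded.

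It remains to consider $\eta=0$ under (I) or (II). If $w\notin F(x)$, choose $h\in Z$ with

$$\langle w,h\rangle>\sup_{y\in F(x)}\langle y,h\rangle.$$

Otherwise put $h=0$. In both remaining cases we shall find $v\in Z^*$, possibly zero, and data such that

$$\langle v,h\rangle=0,\qquad\Omega=\{z:\langle v,z-x\rangle\le0\},\qquad\partial\varphi(x)=\{-w-v\}. \tag{8}$$

Then $N_\Omega(x)=\mathbb R_+v$. If $x$ solves (1), some $y\in F(x)$ therefore satisfies $y-w\in\mathbb Rv$, and so $\langle y,h\rangle=\langle w,h\rangle$. This is impossible when $w\notin F(x)$. Hence it suffices to arrange (4) and (8).

*Case 2: $\eta=0$ and* (I) *holds.* Pass to the subsequence given by Lemma 2.2. Choose first $n_j$ and then $k_j$ so that

$$0<\beta_j\le2^{-j},\qquad\epsilon_j\le\beta_j/j^2,\qquad|\eta_j|\le\beta_j/j^2.$$

Let $t_j=1/(j+1)$. By Lemma 2.2 there is $u\in Z^*$, necessarily nonzero, with $\langle u,h\rangle=0$ and $\langle u,d_j\rangle=\beta_j(1-t_j)$. For $v=u/\|u\|^2$ we have

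$$\langle v,d_j\rangle=\beta_j(1-t_j)\|v\|^2. \tag{9}$$

Define $\Omega$ by (8), and set

$$v_j=(1-t_j)v,\qquad p_j=x_j-\beta_jJ^{-1}v_j.$$

By (9), $\langle v,p_j-x\rangle=0$. Thus $v_j\in N_\Omega(p_j)$.

Now put $\xi_j=-w_j-\epsilon_jJx_j-v_j$. This sequence converges weakly to $\xi=-w-v$, and

$$\langle\xi_j-\xi,d_j\rangle=-\eta_j-\epsilon_j\langle Jx_j,d_j\rangle+t_j\langle v,d_j\rangle\ge\beta_j\Big[\frac{j\|v\|^2}{(j+1)^2}-\frac{1+L}{j^2}\Big].$$

The right side is positive for large $j$. Lemma 2.1 now provides $\varphi$ for which (4) and (8) hold with exact data.

*Case 3: $\eta=0$ and* (II) *holds.* Choose $n_j$ with $\epsilon_j>0$ and $\beta_j\le C\epsilon_j$, such that a fixed one of $\alpha_{n_j},\delta_{n_j},\sigma_{n_j}$ is at least $\epsilon_j/C$. For $\alpha$ or $\delta$, take $v=0$. For $\sigma$, take a unit functional $v$ vanishing at $h$. One exists because $Z$ is infinite-dimensional under our hypotheses. Define $\Omega$ by (8), and choose $k_j$ with

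$$|\eta_j|+|\langle v,d_j\rangle|\le\epsilon_j.$$

Fix $\lambda>0$ with $\lambda\inf\|d_k\|^2>1+L$, and put

$$g_j=\lambda\epsilon_jJd_j,\qquad\xi_j=-w_j-\epsilon_jJx_j-v+g_j.$$

Then $\|g_j\|\le C\epsilon_j$ and $\xi_j\rightharpoonup\xi=-w-v$. Moreover,

$$\langle\xi_j-\xi,d_j\rangle\ge\epsilon_j\big(\lambda\|d_j\|^2-1-L\big)>0.$$

Let $\varphi$ be given by Lemma 2.1. We absorb $g_j$ into the relevant error.

For $\alpha$, take $F_{n_j}=F-g_j$. For $\delta$, take $\varphi_{n_j}=\varphi-\langle g_j,\cdot\rangle$. In either case the data are admissible and (4) holds.

For $\sigma$, take

$$v_j=v-g_j,\qquad p_j=x_j-\beta_jJ^{-1}v_j,\qquad\Omega_{n_j}=\{z:\langle v_j,z-p_j\rangle\le0\}.$$

Again (4) holds. We have $|\,\|v_j\|-1|\le C\epsilon_j$ and

$$\langle v_j,z-p_j\rangle-\langle v,z-x\rangle=-\langle g_j,z-x_j\rangle-\langle v,d_j\rangle+\beta_j\|v_j\|^2.$$

For large $j$ we have $\operatorname{dist}(z,\Omega_{n_j})=\langle v_j,z-p_j\rangle^+/\|v_j\|$, and hence

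$$|\operatorname{dist}(z,\Omega_{n_j})-\operatorname{dist}(z,\Omega)|\le C\epsilon_j(1+\|z\|).$$

Since $\epsilon_j\to0$ and $\epsilon_j\le C\sigma_{n_j}$, this gives both parts of $(A_1)$. □

*Proof of Theorem 3.1* We begin with sufficiency. Let approximate solutions $x_n$ converge weakly to $x$. Every subsequence has a further subsequence as in Proposition 3.1 for which either $x_n\to x$ or $\inf\|d_n\|>0$.

In the first alternative, $\eta=0$, and $w\in F(x)$ by $(B)$. In the second, the same two conclusions follow from (i) and $(P)$, or from (iii) and $(P^-)$ if $(R)$ holds. By (ii), $x$ solves (1). Condition $(S)$ excludes the second alternative, and so does $(S^-)$ under $(R)$. In these cases $x_n\to x$.

For necessity, suppose that $(P)$ fails. Then there is a graph sequence with $\eta_k\to\eta\le0$ such that $\eta<0$ or $w\notin F(x)$. By $(B)$, no subsequence of $(x_k)$ converges in norm, so we may assume that $\inf\|d_k\|>0$. If $(P^-)$ fails, there is such a sequence with all $\eta_k<0$. Under the respective hypotheses of (a) and (b), Proposition 3.2 shows that the method is not weakly consistent.

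If $(S)$ or $(S^-)$ fails, there is a graph sequence with $\inf\|d_k\|>0$ and $\eta_k\to\eta\le0$, with all $\eta_k<0$ in the second case. Proposition 3.2 then produces approximate solutions that converge weakly but not in norm. The last assertion of the theorem follows from the last assertion of that proposition. □

**Remark 3.1** Of the map $J$ in the regularization term, we have used only its boundedness and (3). Theorem 3.1 therefore holds with any bounded single-valued map of class $(S)_+$ in that term. No such regularizer enlarges the classes.

We next show that the approximate problems are solvable in the larger class. Adding $\epsilon J$ to obtain a map of class $(S)_+$ is a familiar device in the theory of quasimonotone operators; compare [7].

**Corollary 3.1** *Let $(R)$ hold with $\epsilon_n>0$ for all $n$. Let the data be admissible, and let $F$ and all $F_n$ satisfy $(B)$ and $(P^-)$. Assume that there are $r>0$ and $z_n\in\Omega_n$ with $\|z_n\|\le r$ such that*

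$$\langle y,z-z_n\rangle+\varphi_n(z)-\varphi_n(z_n)\ge0\quad\text{for }\|z\|>r,\ y\in F_n(z), \tag{10}$$

*where only $z\in\Omega_n$ are considered if $\beta_n=0$. Then every $S_n$ is nonempty. Every sequence $x_n\in S_n$ has a subsequence converging weakly to a solution of* (1), *and in norm if $F$ satisfies $(S^-)$.*

*In particular,* (1) *is solvable whenever $F$ satisfies $(B)$ and $(P^-)$ and $\Omega$ is bounded.*

*Proof* The map $A=F_n+\epsilon_nJ$ satisfies $(B)$. If it violated $(S)$, then (3) would give a graph sequence of $F_n$ with $\limsup\eta_k<0$, contrary to $(P^-)$. Hence $A$ is pseudo-monotone.

Apply Theorem 2.1 with $z_0=z_n$. Take $K=Z$ and $\psi=\varphi_n+\operatorname{dist}(\cdot,\Omega_n)^2/(2\beta_n)$ if $\beta_n>0$, and take $K=\Omega_n$ and $\psi=\varphi_n$ otherwise. By (10), the numerator in that theorem is at least $\varphi_n(z_n)+\epsilon_n\|z\|(\|z\|-r)$ for $z\in K$ with $\|z\|>r$. Thus $S_n\ne\emptyset$.

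If $x_n\in S_n$ and $\|x_n\|>r$, then (4), (5) and (10) give $\langle Jx_n,x_n-z_n\rangle\le0$. This implies $\|x_n\|\le r$, a contradiction. So $(x_n)$ is bounded, and Theorem 3.1 applies. For the last assertion use exact data, $\beta_n=0$, and $r$ so large that (10) is vacuous. □

**Remark 3.2** The failures in Proposition 3.2 are not caused by a lack of coercivity. Choose a bounded sequence $z_n\in\Omega_n$, and let $r_0$ exceed $\sup\|z_n\|$ and $\sup\|x_k\|$. The left side of (10) is at least $-g(\|z\|)$ for some nondecreasing $g\ge0$ independent of $n$. Add to $\varphi$ and to every $\varphi_n$ the convex continuous function

$$z\mapsto\int_{r_0}^{\max\{\|z\|,r_0\}}g(s+1)\,ds.$$

Then (10) holds with $r=r_0+1$, and nothing changes near $x$ or near the points $x_k$.

**Example 3.1** Let $G$ satisfy $(B)$ and $(S)$. Let $M$ be bounded and maximal monotone with domain $Z$. Let $m:Z\to[0,\infty)$ be continuous and bounded on bounded sets. Then

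$$F(z)=m(z)G(z)+M(z)$$

satisfies $(B)$, as one sees by extracting weakly convergent subsequences. We claim that it satisfies $(S^-)$.

Otherwise there is a graph sequence with $\eta_k<0$, $\inf\|d_k\|>0$ and $w_k=m(x_k)g_k+y_k$, where $g_k\in G(x_k)$ and $y_k\in M(x_k)$. We may assume that $(g_k)$ converges weakly and that

$$m(x_k)\to\mu,\qquad y_k\rightharpoonup y,\qquad\langle g_k,d_k\rangle\to\theta,\qquad\langle y_k,d_k\rangle\to\theta'.$$

Here $\theta>0$ by $(S)$, and $\theta'\ge0$ by monotonicity. Since $\mu\theta+\theta'=\lim\eta_k\le0$, we get $\mu=\theta'=0$. Maximal monotone maps satisfy $(P)$, so $w=y\in M(x)$. For large $k$ we then reach the contradiction

$$\eta_k=m(x_k)\langle g_k,d_k\rangle+\langle y_k-y,d_k\rangle\ge0.$$

The class includes the Kirchhoff operators $F(u)=-a(\|\nabla u\|_p)\Delta_pu$ on $W_0^{1,p}(D)$, where $D$ is a bounded domain, $1<p<\infty$, and $a\ge0$ is continuous. Kirchhoff problems with vanishing coefficients are studied, for instance, in [17].

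If $a(r_1)>0=a(r_2)$ for some $0<r_1<r_2$, this operator is not pseudo-monotone. Indeed, take $u_k\rightharpoonup u$ with $\|\nabla u_k\|_p=r_2$ and $\|\nabla u\|_p=r_1$. Then $F(u_k)=0\ne F(u)$. For such an operator the method is strongly consistent when $(R)$ holds, and not even weakly consistent when $(R)$ fails.

The next example shows that the failure cannot in general be repaired by selecting other approximate solutions.

**Example 3.2** Let $Z=\mathbb R\times\ell^2$ with its Hilbert norm, and let

$$F(s,z)=(s-\|z\|)^+\,(s,z).$$

By Example 3.1, $F$ satisfies $(B)$ and $(S^-)$. Fix any null sequences $\epsilon_n,\beta_n>0$ with $\liminf\epsilon_n/\beta_n=0$. We construct exact data for which (1) is solvable, every $S_n$ is a single point, and a subsequence of these points converges weakly to a point that does not solve (1).

Apply Proposition 3.2 in $\ell^2$ to the zero operator, an orthonormal sequence and the parameters $(2\epsilon_n,\beta_n)$. We obtain exact data $(\varphi_0,\Omega_0)$ and unit vectors $z_j\rightharpoonup0$ that solve the approximate problems of index $n_j$. By Theorem 3.1, the origin minimizes $\varphi_0$ on $\Omega_0$. Put

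$$\varphi(s,z)=\varphi_0(z)+(\|z\|-s)^+,\qquad\Omega=\mathbb R\times\Omega_0.$$

Then $(0,0)$ solves (1).

In the region $s>\|z\|$, the subgradients of $\varphi$ and the normals to $\Omega$ have first component zero, while $F$ and the identity have positive first component. This region therefore contains no solution of (1) and no point of $S_n$. For the same reason it does not contain the unique minimizer of

$$\varphi+\tfrac{\epsilon_n}{2}\|\cdot\|^2+\tfrac1{2\beta_n}\operatorname{dist}(\cdot,\Omega)^2.$$

Outside the region $F$ vanishes, so $S_n$ consists exactly of this minimizer.

For large $j$, the vector $\epsilon_{n_j}(-1,z_j)$ is a subgradient of $(\|z\|-s)^+$ at $(1,z_j)$, and

$$\epsilon_{n_j}(1,z_j)+\epsilon_{n_j}(-1,z_j)=(0,2\epsilon_{n_j}z_j).$$

Hence $S_{n_j}=\{(1,z_j)\}$. These points converge weakly to $(1,0)$, which lies in the region $s>\|z\|$ and does not solve (1).

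**Remark 3.3** For exact data, Theorem 3.1 would be false if only linear functionals $\varphi=-\langle f,\cdot\rangle$ were admitted. Let $Z$ be a Hilbert space, let $F(z)=m(z)z$ with $m$ as in Example 3.1, and let $\epsilon_n>0$. Suppose that approximate solutions converge weakly with $\inf\|d_n\|>0$.

Proposition 3.1(i) forces $m(x_n)\to0$ along a subsequence. Thus $\eta=0$, $v=f$ and $v_n-v=-\mu_nx_n$, where $\mu_n=m(x_n)+\epsilon_n>0$. Estimate (7), whose derivation did not use $(R)$, gives $\langle x_n,d_n\rangle\le\beta_n\langle x_n,f\rangle\to0$. This contradicts (3). For such data the method is therefore strongly consistent for all null sequences $\epsilon_n>0$ and $\beta_n\ge0$, even for the map of Example 3.2. The nonlinear term $\varphi$ in (1) is essential to the classification.
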